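\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ort}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\title{Basis Universal Positional Encodings\\ with One Message-Passing Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positional encodings (PEs) built from graph eigenvectors should not depend on the basis chosen in each eigenspace. Kanatsoulis et al.\ showed that their PEARL framework, which pools the outputs of a Graph Neural Network (GNN) over several input signals, represents every continuous function with this invariance. Their proof interpolates the eigenspace projectors by graph filters and then invokes the universality of BasisNet. We give a direct proof that needs neither step. One round of message passing returns the graph matrix itself. The target function, once multiplied by a product of eigenvalue gaps, is a well-defined continuous function of that matrix. The result is a closed formula for the pooling function, which is verified using only the spectral theorem and the Bolzano--Weierstrass theorem. The representation is exact, and the same two-feature GNN serves every graph and every target.
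\end{abstract}

\section{Introduction}
Positional encodings (PEs) tell a learning model where each node sits in a graph, and Laplacian eigenvectors are a standard source of them \citep{dwivedi}. A graph determines its eigenvectors only up to an orthogonal change of basis in each eigenspace. The natural targets for a PE are therefore the \emph{basis invariant} functions, and an architecture is \emph{basis universal} if it can express all the continuous ones.

Basis universal architectures come in two kinds. BasisNet \citep{lim} and SPE \citep{huang} receive an eigendecomposition as input. PEARL \citep{pearl} runs a Graph Neural Network (GNN) $\Phi$ on several node signals and combines the outputs with a continuous equivariant function $\rho$. The main theorem on PEARL, called Basis Universality, says that suitable $\Phi$ and $\rho$ reproduce any continuous basis invariant function.

The proofs we know for PEARL and SPE are reductions to BasisNet. Each builds the projector onto every eigenspace and then cites \citet{lim}, whose analysis draws on invariant theory, a decomposition theorem for product groups, and universal high-order tensor networks. Most of the argument thus lies behind a citation, which suggests the following.

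\medskip
\noindent\textbf{Question:} Can $\Phi$ and $\rho$ be written down explicitly and checked from first principles?
\medskip

We show that they can. For the GNN we take $\Phi(\G,q)=[q,Sq]$, whose responses to the standard basis vectors are the columns of the identity and of the graph matrix $S$. One would then like $\rho$ to diagonalize its input and evaluate the target. The obstacle is that $\rho$ has to be continuous on all inputs, and this rule is ambiguous wherever distinct eigenvalues merge. We multiply the rule by a weight that vanishes at those inputs and equals one at $S$. The complete proof is Appendix~\ref{app:prop} together with the few lines of Appendix~\ref{app:thm}.

As a separate complement, Section~\ref{sec:sample} gives a short treatment of the sample complexity bound of \citet{pearl}.

\section{Preliminaries}
Let $\G$ be a graph on $N$ nodes with graph shift operator (GSO) $S=V\Lambda V^T$, for example its adjacency or Laplacian matrix. Here $V$ lies in the orthogonal group $\Ort(N)$ and $\Lambda=\diag(\lambda)$. Eigenvalues are always listed in nondecreasing order. For a list of eigenvalues $\mu\in\R^N$, the changes of basis within eigenspaces form the group
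\begin{equation}\label{eq:group}
\Ort(\mu)=\{Q\in\Ort(N):\ Q[i,j]=0\text{ whenever }\mu_i\neq\mu_j\}.
\end{equation}
A function $f:\Ort(N)\to\R^{N\times d}$ is \emph{basis invariant for $\lambda$} if $f(VQ)=f(V)$ for all $V\in\Ort(N)$ and $Q\in\Ort(\lambda)$. It is \emph{permutation equivariant} if $f(\Pi V)=\Pi f(V)$ for all $V$ and all permutation matrices $\Pi$.

A GNN maps a signal $X^{(0)}=q\in\R^N$ to $\Phi(\G,q)=X^{(L)}$ through the layers
\begin{equation}\label{eq:gnn}
X^{(l)}=\sigma\Big(\sum_{k=0}^{K-1}S^kX^{(l-1)}H_k^{(l)}\Big),
\end{equation}
with weight matrices $H_k^{(l)}$ and an entrywise activation $\sigma$. Given signals $q^{(1)},\dots,q^{(M)}$, PEARL outputs $\rho[P^{(1)},\dots,P^{(M)}]$, where $P^{(m)}=\Phi(\G,q^{(m)})$. The function $\rho$ is \emph{equivariant} if
\[
\rho[\Pi P^{(1)},\dots,\Pi P^{(M)}]=\Pi\,\rho[P^{(1)},\dots,P^{(M)}]
\]
for all arguments and all $\Pi$. It is \emph{symmetric} if its value does not depend on the order of its $M$ arguments.

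\section{Our Work: An Explicit Universal Encoding}
\subsection{Basis invariant functions are continuous functions of the GSO}
Fix $\lambda$. We weigh another list of eigenvalues $\mu$ by its gaps at the positions where $\lambda$ has gaps:
\begin{equation}\label{eq:w}
w(\mu)=\prod_{i:\ \lambda_i<\lambda_{i+1}}\frac{\mu_{i+1}-\mu_i}{\lambda_{i+1}-\lambda_i}.
\end{equation}
An empty product equals $1$. The weight is a polynomial in $\mu$, and $w(\lambda)=1$.

\begin{proposition}[Functions of eigenvectors are functions of the GSO]\label{prop:psi}
Let $f$ be continuous and basis invariant for $\lambda$. For $X\in\R^{N\times N}$, write $\frac12(X+X^T)=U\diag(\mu)U^T$ with $U\in\Ort(N)$ and $\mu$ nondecreasing, and set
\begin{equation}\label{eq:psi}
\Psi(X)=w(\mu)\,f(U).
\end{equation}
Then $\Psi$ is well defined and continuous on $\R^{N\times N}$, and $\Psi(V\Lambda V^T)=f(V)$ for every $V\in\Ort(N)$.
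\end{proposition}

We prove this in Appendix~\ref{app:prop}.

\subsection{One message-passing step is enough}
Take $M=N$, the standard basis signals $q^{(m)}=e_m$, and
\begin{equation}\label{eq:phi}
\Phi(\G,q)=[\,q,\ Sq\,].
\end{equation}
This is a single layer of Eq.~(\ref{eq:gnn}) with $K=2$, $H_0=[1,0]$ and $H_1=[0,1]$. The activation is the identity, as in the original proof. Given any $N$ arguments $P^{(m)}=[a_m,b_m]\in\R^{N\times2}$, form the square matrices $A=[a_1,\dots,a_N]$ and $B=[b_1,\dots,b_N]$, and define
\begin{equation}\label{eq:rho}
\rho\big[P^{(1)},\dots,P^{(N)}\big]=A\,\Psi(A^TB).
\end{equation}
Each output feature is thus a weighted sum of the vectors $a_m$, with weights computed from inner products between the samples.

\begin{theorem}[Basis Universality]\label{thm:main}
Let $\Lambda=\diag(\lambda)$ be arbitrary, and let $f$ be continuous and basis invariant for $\lambda$. The function $\rho$ in Eq.~(\ref{eq:rho}) is continuous and equivariant. With the GNN in Eq.~(\ref{eq:phi}), every graph $\G$ with GSO $S=V\Lambda V^T$ satisfies
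\begin{equation}\label{eq:main}
f(V)=\rho\big[\Phi(\G,e_1),\dots,\Phi(\G,e_N)\big].
\end{equation}
If $f$ is permutation equivariant, then $\rho$ is also symmetric.
\end{theorem}

Appendix~\ref{app:thm} contains the proof. Without its last sentence, Theorem~\ref{thm:main} is the Basis Universality theorem of \citet{pearl}, with explicit $\Phi$ and $\rho$ and no added hypothesis. Eigenvalues may have any multiplicities, and one $\rho$ serves all graphs with the given spectrum. The graph need not be connected, so their extension to block diagonal collections of graphs is included.

The last sentence covers a second meaning of equivariance, the one used for BasisNet, in which the nodes and the signals $e_m$ are permuted together. An equivariant and symmetric $\rho$ has this property, and only permutation equivariant targets can be represented in this way. Appendix~\ref{app:variants} checks the latter claim and treats graph-level targets and nonlinear activations. It also shows that the spectrum may vary.

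\begin{corollary}[Universality across spectra]\label{cor:spectra}
Let $g(U,\mu)$ be jointly continuous in $U\in\Ort(N)$ and nondecreasing $\mu\in\R^N$, with $g(UQ,\mu)=g(U,\mu)$ for all $Q\in\Ort(\mu)$. Then one continuous equivariant $\rho$ satisfies $g(V,\lambda)=\rho[\Phi(\G,e_1),\dots,\Phi(\G,e_N)]$ for all $N$-node graphs with a symmetric GSO $S=V\diag(\lambda)V^T$.
\end{corollary}

When $g$ depends on $\mu$ alone, the graph-level form of this corollary is the Eigenvalue Universality theorem of \citet{pearl}.

\subsection{Relation to projector-based proofs}
The original proof expands a GNN layer in the eigenbasis, inverts a Vandermonde matrix to obtain one filter per eigenspace, assembles the projectors, and cites the universality of BasisNet. For a spectrum with $r$ distinct values it uses $r$ filters of degree $r-1$, whose coefficients depend on the spectrum.

None of these steps appears here. The matrix $S$ already determines its eigenspaces, so the GNN does not have to separate them. The cited universality theorem is replaced by the two paragraphs of Appendix~\ref{app:prop}. We also avoid the usual abstract route, which is to pass to a quotient space, extend by Tietze's theorem, and average over permutations. Eq.~(\ref{eq:psi}) is defined on all matrices from the start and inherits the symmetry of $f$.

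As in the original theorem, $\rho$ is an unrestricted continuous equivariant function. Neither proof shows that $\rho$ is cheap to evaluate, or that the plain sum and mean used in practice are universal.

\section{Our Work: Sample Complexity for Random Signals}\label{sec:sample}
This section is independent of the previous one. The random version of PEARL averages $\Phi$ over $M$ independent signals, and \citet{pearl} bound the number of samples needed by $1/(\delta\epsilon^2)$. They assume a norm bound on the \emph{filters} $\sum_kH^{(l)}_k[i,j]S^k$ without naming the norm. Their computation bounds the variance at each node through row sums, which corresponds to part (a) below.

\begin{theorem}[Sample Complexity]\label{thm:sample}
Let $\Phi$ be as in Eq.~(\ref{eq:gnn}), with a $1$-Lipschitz activation and at most $F$ features per layer. Let $q^{(1)},\dots,q^{(M)}$ be independent copies of a random vector $q$ whose entries have unit variance. Suppose $M\geq1/(\delta\epsilon^2)$, where $\delta,\epsilon>0$, and put $Z=\frac1M\sum_m\Phi(\G,q^{(m)})-\E[\Phi(\G,q)]$.
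\begin{enumerate}
\item[(a)] If every filter has absolute row sums at most $1/F$, then $\Pr(|Z[v,j]|\geq\epsilon)\leq\delta$ for each node $v$ and feature $j$.
\item[(b)] If every filter has spectral norm at most $1/F$, then $\Pr(\|Z[:,j]\|_2/\sqrt N\geq\epsilon)\leq\delta$ for each feature $j$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sample} proves both parts at once by comparing two independent runs of the GNN, with no covariance expansion. It also gives a five-node example in which the hypothesis of (b) holds and the conclusion of (a) fails.

\section{Related Work}
The closest work falls into three groups: i) universality for functions of eigenvectors \citep{lim,huang,pearl,ma,zhou}; ii) constructions of continuous equivariant maps \citep{villar,thanwerdas,dym}; iii) stability and sampling bounds for GNNs \citep{gama,nerem}. Appendix~\ref{app:related} explains what we take from each.

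\section{Conclusion}
We gave an elementary proof of the basis universality of PEARL. A single message-passing step exposes the GSO, and a product of eigenvalue gaps turns any continuous basis invariant target into a continuous function of that matrix. The proof also shows that the universality comes from the freedom allowed in $\rho$: it asks for no depth, width or spectral selectivity from the GNN.

\appendix

\section{Related Work}\label{app:related}
Our proofs invoke no result from the papers below, but they share several ideas with them.

\medskip
\noindent\textbf{Universality for functions of eigenvectors:} \citet{lim} introduced BasisNet. Their universality results use a decomposition theorem for product groups, Euclidean embeddings of Grassmannians, the first fundamental theorem for the orthogonal group, and universal high-order networks \citep{maron,keriven}. \citet[Proposition~3.2]{huang} reduce SPE to BasisNet by isolating each eigenvalue with a Lipschitz function, and \citet{pearl} do the same for PEARL with polynomials. The universality statement, the inputs $e_m$ and the use of a linear GNN are taken from \citet{pearl}.

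It is classical that a symmetric matrix carries the same information as its eigenvalues together with its eigenvectors modulo $\Ort(\lambda)$. \citet[Theorem~1]{ma} and \citet[Proposition~3.2]{zhou} use this to obtain universal graph representations from eigenvectors. We use it in the opposite direction.

\medskip
\noindent\textbf{Continuous equivariant maps:} Eq.~(\ref{eq:rho}) combines input vectors with coefficients that depend on their inner products, a form studied by \citet{villar}. Restoring continuity with weights that vanish where a choice becomes ambiguous is the idea behind the weighted frames of \citet{dym}, and Eq.~(\ref{eq:w}) applies it to eigenbases. Our subsequence argument is the standard one for quotients by a compact group. Continuity of quantities defined through an eigendecomposition is also studied by \citet{thanwerdas}. Our contribution is the explicit construction in Eqs.~(\ref{eq:w})--(\ref{eq:rho}), which makes the reduction to BasisNet unnecessary.

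\medskip
\noindent\textbf{Stability and sampling:} Appendix~\ref{app:sample} combines a layer-by-layer Lipschitz estimate, familiar from stability analysis \citep{gama}, with the textbook expression of a variance through two independent copies. \citet{nerem} obtain size-independent sampling bounds for random-feature GNNs whose individual trials have bounded range.

\section{Proof of Proposition~\ref{prop:psi}}\label{app:prop}
Call $(U,\mu)$ a \emph{decomposition} of $X$ if $U\in\Ort(N)$, $\mu$ is nondecreasing, and $\frac12(X+X^T)=U\diag(\mu)U^T$. By the spectral theorem a decomposition exists, and $\mu$ is determined by $X$.

\medskip
\noindent\textbf{$\Psi$ is well defined.} Let $(U,\mu)$ and $(U',\mu)$ be decompositions of $X$. Eigenvectors for different eigenvalues are orthogonal, so $Q=U^TU'$ lies in $\Ort(\mu)$. If $w(\mu)=0$, both decompositions give the value $0$. Otherwise $\mu_i<\mu_{i+1}$ whenever $\lambda_i<\lambda_{i+1}$. Since both lists are sorted, $\lambda_i\neq\lambda_j$ then implies $\mu_i\neq\mu_j$. Hence $Q\in\Ort(\lambda)$ by Eq.~(\ref{eq:group}), and $f(U')=f(UQ)=f(U)$.

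\medskip
\noindent\textbf{$\Psi$ is continuous.} Let $X_n\to X$, and let $(U_n,\mu^{(n)})$ be a decomposition of $X_n$. These pairs are bounded, because $U_n$ is orthogonal and $\|\mu^{(n)}\|_2\leq\|X_n\|_F$. So every subsequence has a further subsequence along which they converge to some $(U,\mu)$. The three conditions defining a decomposition pass to the limit, so $(U,\mu)$ is a decomposition of $X$. Along this further subsequence,
\[
\Psi(X_n)=w(\mu^{(n)})f(U_n)\longrightarrow w(\mu)f(U)=\Psi(X).
\]
Therefore the whole sequence $\Psi(X_n)$ converges to $\Psi(X)$.

\medskip
Finally, $(V,\lambda)$ is a decomposition of $V\Lambda V^T$ and $w(\lambda)=1$, so $\Psi(V\Lambda V^T)=f(V)$. \qed

\section{Basis Universality of PEARL}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Write $\rho(A,B)=A\Psi(A^TB)$. It is continuous by Proposition~\ref{prop:psi}. It is equivariant because $(\Pi A)^T(\Pi B)=A^TB$. The outputs $\Phi(\G,e_m)=[e_m,Se_m]$ give $A=I$ and $B=S$, and
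\[
\rho(I,S)=\Psi(V\Lambda V^T)=f(V).
\]

Suppose now that $f$ is permutation equivariant. If $(U,\mu)$ is a decomposition of $X$, then $(\Pi^TU,\mu)$ is one of $\Pi^TX\Pi$, so $\Psi(\Pi^TX\Pi)=\Pi^T\Psi(X)$. Reordering the arguments of $\rho$ replaces $(A,B)$ by $(A\Pi,B\Pi)$, and
\[
\rho(A\Pi,B\Pi)=A\Pi\,\Pi^T\Psi(A^TB)=\rho(A,B).
\]
Thus $\rho$ is symmetric. \qed

\subsection{Variants}\label{app:variants}
The proof of Theorem~\ref{thm:main} does not depend on this subsection.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:spectra}.} Set $\Psi(X)=g(U,\mu)$ for a decomposition $(U,\mu)$ of $X$. Two choices of $U$ differ by an element of $\Ort(\mu)$, so $\Psi$ is well defined. The continuity argument of Appendix~\ref{app:prop} and the proof in Appendix~\ref{app:thm} then apply with $g(U,\mu)$ in place of $w(\mu)f(U)$. \qed

\medskip
\noindent\textbf{Graph-level targets.} For a target with values in $\R^d$, define $\Psi$ in the same way and take $\rho(A,B)=\Psi(A^TB)$. This function is continuous and invariant to node permutations, and it equals the target at $(I,S)$. If the target is permutation invariant, then $\Psi(\Pi^TX\Pi)=\Psi(X)$, so $\rho$ is symmetric.

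\medskip
\noindent\textbf{Permuting nodes and signals together.} Relabeling $\G$ replaces $S$ by $\Pi S\Pi^T$ and $V$ by $\Pi V$. For any GNN of the form (\ref{eq:gnn}), the new response to $e_m$ is $\Pi\,\Phi(\G,\Pi^Te_m)$, so nodes and samples are permuted together. If $\rho$ is equivariant under this joint action and Eq.~(\ref{eq:main}) holds for both labelings, then $f(\Pi V)=\Pi f(V)$. The hypothesis in the last sentence of Theorem~\ref{thm:main} therefore cannot be dropped.

\medskip
\noindent\textbf{Nonlinear activations.} For the ReLU, use the four features $\sigma([q,-q,Sq,-Sq])$ and let $\rho$ begin by forming $x=\sigma(x)-\sigma(-x)$. Next let $\sigma$ be continuous and injective on some interval $[-c,c]$ with $c>0$, as are the sigmoid and the hyperbolic tangent. The entries of $I$ and $S$ have absolute value at most $R=\max(1,\max_i|\lambda_i|)$. Use the layer $\sigma(\frac cR[q,Sq])$, and let $\rho$ begin by applying $\frac Rc\sigma^{-1}$ entrywise, extended continuously by constants outside the interval $\sigma([-c,c])$. In both cases the first step of $\rho$ is continuous, recovers $[e_m,Se_m]$, and commutes with permutations of nodes and of samples. Theorem~\ref{thm:main} thus holds for these activations too.

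\section{Sample Complexity}\label{app:sample}
\subsection{Proof of Theorem~\ref{thm:sample}}
For a square-integrable random vector $x\in\R^N$, put
\[
\nu(x)=\max_v\big(\E[x_v^2]\big)^{1/2}\ \text{ in case (a)},\qquad
\nu(x)=\big(\E\|x\|_2^2/N\big)^{1/2}\ \text{ in case (b)}.
\]
In both cases $\nu$ satisfies the triangle inequality and $\nu(\sigma(x)-\sigma(y))\leq\nu(x-y)$. Every filter $H$ satisfies $\nu(Hx)\leq\nu(x)/F$, by Minkowski's inequality in case (a) and by the definition of the spectral norm in case (b).

Run $\Phi$ on two independent copies of $q$. All features are square integrable, since they are Lipschitz functions of the input. Let $D_l$ be the largest $\nu$-distance between corresponding features of the two runs at layer $l$. Independent copies $Y,Y'$ of a scalar variable satisfy $\E(Y-Y')^2=2\operatorname{var}(Y)$, so $D_0=\sqrt2$. Each feature is $\sigma$ applied to a sum of at most $F$ filtered features of the previous layer, so $D_l\leq D_{l-1}$.

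The same identity at the last layer gives
\[
\nu\big(X^{(L)}[:,j]-\E X^{(L)}[:,j]\big)\leq D_L/\sqrt2\leq1.
\]
Averaging $M$ independent copies divides each variance by $M$, so $\nu(Z[:,j])^2\leq1/M\leq\delta\epsilon^2$. Markov's inequality, applied to $Z[v,j]^2$ or to $\|Z[:,j]\|_2^2/N$, gives the two claims. \qed

\subsection{The choice of norm matters}
Let $S$ be the normalized adjacency matrix of the star with four leaves, whose eigenvalues are $0$ and $\pm1$. Take $F=1$, $\sigma(x)=|x|$, and two layers with filters $I-2S^2$ and then $S$. Both filters have spectral norm $1$. The output at the center is
\[
Y=\frac12\sum_{v}\Big|q_v-\frac12\sum_uq_u\Big|\leq\sum_v|q_v|,
\]
where $u$ and $v$ range over the leaves.

Let the entries of $q$ be independent, equal to $10$ and to $-10$ with probability $0.005$ each, and $0$ otherwise. They have unit variance, and $\E Y\leq0.4$. With probability $4(0.01)(0.99)^3>0.038$ exactly one leaf is nonzero, and then $Y=10$. For $\epsilon=9$, $\delta=1/81$ and $M=1=1/(\delta\epsilon^2)$, we get $\Pr(|Y-\E Y|\geq\epsilon)>0.038>\delta$. So the bound at individual nodes does not follow from a spectral norm assumption alone.

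\end{document}
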